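# Beyond the Berry–Esseen Rate: Exponentially Small Regret Between Composed Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\Delta$-divergence of Kaissis et al. (2024) measures the worst-case regret of deploying one differentially private (DP) mechanism in place of another. Their composition theorem bounds it by $O(N^{-1/2})$ when the Gaussian parameters of two $N$-step compositions are ordered. We show that slack in this ordering reduces the regret exponentially. For symmetric pure DP steps whose maximal privacy loss is comparable to its standard deviation, a surplus of $r$ steps gives regret $O(N^{-1}e^{-cr})$. Without symmetry, the regret is $O(N^{-1/2}e^{-cr^2/N})$. The bounds are non-asymptotic and cover heterogeneous compositions, and both exponents are optimal up to a constant factor. They extend to unbounded losses by truncation, which gives a superpolynomial rate for DP-SGD. For fixed mechanisms with finite Rényi divergences, we also determine the exact exponent, apart from one explicit tie.

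## 1 Introduction

Two mechanisms with the same $(\varepsilon,\delta)$-guarantee can have crossing privacy profiles, so that neither is more private in Blackwell's sense. Kaissis et al. (2024) quantify the failure of dominance by the $\Delta$-divergence, the largest decrease in an adversary's Bayes error caused by switching from $\mathcal M$ to $\widetilde{\mathcal M}$.

Their main result on composition (their Theorem 3) is the following. For a symmetric mechanism, let $\eta$ be the absolute mean of the privacy loss divided by its standard deviation. Let $\rho\ge1$ be the standardised third absolute moment of the loss. Then
$$N\eta^2\ge\widetilde N\widetilde\eta^2\quad\Longrightarrow\quad\Delta\big(\mathcal M^{\otimes N}\,\|\,\widetilde{\mathcal M}^{\otimes\widetilde N}\big)\le0.56\Big(\frac{\rho}{\sqrt N}+\frac{\widetilde\rho}{\sqrt{\widetilde N}}\Big).\tag{1}$$

The proof replaces each composition by a Gaussian mechanism and adds the two approximation errors. The bound therefore stays above $0.56/\sqrt N$, however much slack the hypothesis has.

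Slack does not in general make the regret zero. A composition of randomised responses has bounded loss, so it dominates no non-trivial Gaussian mechanism. (For this reason, the triangular-array lemma in Section 4 of Kaissis et al. needs an additional tail hypothesis.) We therefore ask how small the regret is.

**Contributions** Theorem 1 bounds the regret between two compositions of pure DP steps by a quantity that decays exponentially in the slack. It uses the same parameter $\eta$ as (1) and holds at every $N$. It remains exponentially small when the total privacy budget is held fixed as $N$ grows. Proposition 1 shows that its exponent is optimal, both with and without symmetry. Corollaries 1 and 2 treat unbounded losses, including DP-SGD. Theorem 2 gives the exact exponent for fixed mechanisms.

**Related Work** The $\Delta$-divergence is a form of Le Cam's deficiency for binary experiments (Torgersen, 1991). Gomez et al. (2025) use it to assess Gaussian DP as a reporting standard.

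Inequality (1) rests on the Berry–Esseen theorem of Dong et al. (2022), who also obtain the rate $1/N$ for identical randomised responses. Errors of order $1/N$ for hinge-type functionals are familiar in probability (El Karoui and Jiao, 2009). Edgeworth corrections (Zheng et al., 2020) and the adaptive central limit theorem of Tran et al. (2026) refine or extend the Gaussian approximation. At a fixed budget, the errors of these approximations are polynomial in $N$. The new feature of Theorem 1 is the exponential factor.

Mu et al. (2021) characterise exact dominance in large samples by Rényi divergences, for generic bounded experiments. Our hypothesis involves only the first two moments of each loss, and it allows the Rényi order to fail. Torgersen (1981) computes the exponential rate of the deficiency relative to total information. Buscemi et al. (2019) and Lipka-Bartosik et al. (2024) study approximate conversion between finite-dimensional dichotomies. The latter find optimal conversion rates at exponentially small error, including two-sided error, and theirs is the closest result to Theorem 2. That theorem adds unbounded losses, and the critical ratios at which the rate functions touch without crossing.

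Our tools are classical: exponential tilting (Petrov, 1975), and Fourier estimates of the kind used for concentration functions (Esseen, 1968). Transform and saddle-point representations of privacy profiles appear in Zhu et al. (2022), Alghamdi et al. (2022) and Chourasia et al. (2024).

**Notation and Background** A mechanism $\mathcal M:(P,Q)$ is identified with a dominating pair of mutually absolutely continuous distributions. Composition is the product of pairs. We write
$$L=\log\frac{dQ}{dP},\qquad\Lambda(s)=\log\mathbb E_Pe^{sL},\qquad\delta(x)=\mathbb E_P(e^L-e^x)_+=\mathbb E_Q(1-e^{x-L})_+ .$$
For $s>0$, $\Lambda(s)=(s-1)\mathsf D_s(Q\|P)$, where $\mathsf D_s$ is the Rényi divergence. Tildes mark the quantities of $\widetilde{\mathcal M}$.

The mechanism is *$b$-DP* if $|L|\le b$. Its *reversal* is $\mathcal M^-:(Q,P)$. It is *symmetric* if $\Lambda(s)=\Lambda(1-s)$ on $[0,1]$, that is, if it has the same trade-off function as its reversal. As in (1),
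$$\eta=\mathrm{KL}(P\|Q)\big/\sqrt{\mathrm{Var}_PL},$$
with $\eta=0$ if $P=Q$.

The Bayes error function is $R_{\min}(\pi)=\int\min\{\pi\,dP,(1-\pi)\,dQ\}$. It equals $(1-\delta(x))/(1+e^x)$ when $e^x=\pi/(1-\pi)$. We use Corollary 1 of Kaissis et al. as the definition of $\Delta$:
$$\Delta(\mathcal M\|\widetilde{\mathcal M})=\max_\pi\big(R_{\min}(\pi)-\widetilde R_{\min}(\pi)\big)=\sup_{x\in\mathbb R}\frac{\widetilde\delta(x)-\delta(x)}{1+e^x}.\tag{2}$$
Let $\Delta_+$ be the same supremum over $x\ge0$. Reversal exchanges $\pi$ and $1-\pi$, so
$$\Delta(\mathcal M\|\widetilde{\mathcal M})=\max\big\{\Delta_+(\mathcal M\|\widetilde{\mathcal M}),\ \Delta_+(\mathcal M^-\|\widetilde{\mathcal M}^-)\big\}.\tag{3}$$
Under add/remove adjacency, one reports for $x\ge0$ the maximum of the profiles of the two directions. By (3), our upper bounds also hold for these symmetrised guarantees.

The letters $c,C$ denote positive absolute constants that may change from line to line. All proofs are in the Appendix.

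## 2 Approximate Blackwell Dominance at an Exponential Rate

Consider two compositions and their Gaussian parameters:
$$\mathcal A=\bigotimes_{i=1}^N\mathcal M_i,\qquad\widetilde{\mathcal A}=\bigotimes_{j=1}^{\widetilde N}\widetilde{\mathcal M}_j,\qquad\mu^2=4\sum_i\eta_i^2,\qquad\widetilde\mu^2=4\sum_j\widetilde\eta_j^2 .$$
The hypothesis of (1) is $\widetilde\mu\le\mu$.

### 2.1 Pure DP Steps

**Theorem 1.** *Let all steps of both compositions be $b$-DP, with $0<b\le1$. Suppose that $\mu>0$ and $\widetilde\mu^2\le(1-\theta)\mu^2$ for some $\theta\in[0,1]$. Then*
$$\Delta(\mathcal A\|\widetilde{\mathcal A})\le C\,b\,\exp\Big(-c\mu^2-c\,\frac{\theta^2\mu^2}{b^2}\Big).\tag{4}$$
*If all steps are symmetric, then*
$$\Delta(\mathcal A\|\widetilde{\mathcal A})\le C\,\frac{b^2}{\mu}\,\exp\Big(-c\mu^2-c\,\frac{\theta\mu^2}{b^2}\Big).\tag{5}$$

The ratio $\mu^2/b^2$ is the effective number of steps. The proof compares the two profiles with errors that are small relative to their Gaussian tails. It shows that the regret is governed by privacy losses far out in the tail, where the slack no longer compensates for skewness or, in the symmetric case, for kurtosis.

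We put $d=1$ in the setting of (4) and $d=2$ in the setting of (5). The last term of the exponent is then $-c\,\theta^{2/d}\mu^2/b^2$, and it cannot be improved.

**Proposition 1.** *Let $d\in\{1,2\}$. For all sufficiently small $\theta>0$, and all $b>0$ sufficiently small in terms of $\theta$, there are $b$-DP mechanisms $\mathcal M,\widetilde{\mathcal M}$ with the following properties. They are symmetric if $d=2$, they satisfy $\widetilde\eta^2\le(1-\theta)\eta^2$, and for all large $N$,*
$$\Delta\big(\mathcal M^{\otimes N}\|\widetilde{\mathcal M}^{\otimes N}\big)\ge\exp\big(-C\,\theta^{2/d}\mu^2/b^2\big).$$

### 2.2 Arbitrary Mechanisms

For a general step, let $B=\{|L|\le b/2\}$. Its *truncation* is the pair $(P(\cdot\mid B),Q(\cdot\mid B))$.

**Corollary 1.** *Let the steps be arbitrary and let $0<b\le1$. Let $\tau$ be the sum of $P(B^c)+Q(B^c)$ over all steps of both compositions, and assume $\tau<1$. Compute $\mu,\widetilde\mu$ from the truncated steps. If $\mu>0$ and $\widetilde\mu^2\le(1-\theta)\mu^2$, then (4) holds with $\tau$ added to its right-hand side. For symmetric steps, the same is true of (5).*

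No moment assumption is needed here, and $b$ can be optimised.

## 3 The Exact Exponent for Fixed Mechanisms

We next keep both mechanisms fixed. It suffices to treat $\widetilde N=N$, since any rational ratio is covered by replacing the mechanisms with self-compositions.

Assume that $P\ne Q$ and that $\Lambda$ is finite on $\mathbb R$. Define
$$m=\operatorname{ess\,sup}L,\qquad\bar u=\Lambda'(1),\qquad I(u)=\sup_s\big(su-\Lambda(s)\big),$$
and the *signed rate function*
$$h(u)=\operatorname{sign}(u-\bar u)\,\big(I(u)-u\big),\qquad u>\Lambda'(0).$$
Note that $\Lambda'(0)<0<\bar u<m$. With $a_\pm=\max\{\pm a,0\}$, put
$$\gamma(u)=u+\widetilde h(u)_++h(u)_-,\qquad E_+=\inf\{\gamma(u):u\ge0,\ h(u)\ge\widetilde h(u)\},$$
where $\inf\emptyset=\infty$. Define $E_-$ in the same way from the reversed mechanisms, and let $E=\min\{E_+,E_-\}$.

We call the mechanisms *tied* if $m=\widetilde m<\infty$ and $Q(L=m)=\widetilde Q(\widetilde L=m)>0$, or if this holds for their reversals.

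**Theorem 2.** *Let $P\ne Q$ and $\widetilde P\ne\widetilde Q$, and let $\Lambda$ and $\widetilde\Lambda$ be finite on $\mathbb R$ and not identical. Then*
$$\liminf_{N\to\infty}-\frac1N\log\Delta\big(\mathcal M^{\otimes N}\|\widetilde{\mathcal M}^{\otimes N}\big)\ge E>0 .$$
*Unless the mechanisms are tied, the limit exists in $(0,\infty]$ and equals $E$.*

The function $\gamma$ is non-decreasing, so the exponent is set by the first point at which $h$ reaches $\widetilde h$. A crossing produces regret by Cramér's theorem. A tangency also produces regret, although it is invisible at the level of large deviations. We detect it through a cancellation in the Laplace transform of the difference of the profiles.

## 4 Applications

**Surplus Steps** Let $\mathcal M,\widetilde{\mathcal M}$ be $b$-DP with $b\le\min\{1,A\eta\}$. Let $r=N-\widetilde N\widetilde\eta^2/\eta^2\ge0$ be the number of steps by which the hypothesis of (1) is exceeded. Apply Theorem 1 with $\theta=r/N$, and use that $\mu e^{-c\mu^2}$ is bounded. This gives
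$$\Delta\big(\mathcal M^{\otimes N}\|\widetilde{\mathcal M}^{\otimes\widetilde N}\big)\le\begin{cases}CA^2\,N^{-1}\exp(-cr/A^2)&\text{for symmetric mechanisms,}\\[2pt] CA\,N^{-1/2}\exp\big(-cr^2/(A^2N)\big)&\text{in general.}\end{cases}$$
In the symmetric setting of (1), each surplus step thus reduces the bound by a constant factor. For bounded $A$, certifying regret $\Delta_0$ takes $O(\log(1/\Delta_0))$ surplus steps. By contrast, (1) requires $N$ of order $\Delta_0^{-2}$.

**Unbounded Losses and DP-SGD** Now let the mechanisms depend on $N$, with the total budget held fixed. The subsampled Gaussian mechanism with sampling rate $p$ and noise multiplier $\sigma$ has $P=\mathcal N(0,1)$ and $Q=(1-p)P+p\,\mathcal N(1/\sigma,1)$.

**Corollary 2.** *Let $N\to\infty$ with $\widetilde N\asymp N$, and write $\Delta_N=\Delta(\mathcal M^{\otimes N}\|\widetilde{\mathcal M}^{\otimes\widetilde N})$.*

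1. *Suppose that $N\,\mathrm{Var}_PL\to V$ and $\widetilde N\,\mathrm{Var}_{\widetilde P}\widetilde L\to\widetilde V<V$. Suppose also that, for some $q>2$, the $q$-th absolute moments of $\sqrt NL$ under $P,Q$ and of $\sqrt N\widetilde L$ under $\widetilde P,\widetilde Q$ are bounded. Then*
$$\Delta_N=O\big(N^{1-q/2}(\log N)^{q/2}\big).$$
2. *For subsampled Gaussian mechanisms with fixed $\sigma,\widetilde\sigma$, suppose that $Np^2(e^{1/\sigma^2}-1)\to V$ and $\widetilde N\widetilde p^{\,2}(e^{1/\widetilde\sigma^2}-1)\to\widetilde V<V$. Then*
$$\Delta_N\le\exp\Big(-\big(\tfrac18\min\{\sigma,\widetilde\sigma\}^2-o(1)\big)\log^2N\Big).$$

The first bound beats the rate $N^{-1/2}$ for $q>3$ and the rate $N^{-1}$ for $q>4$. The second beats every power of $N$.

## 5 Discussion and Conclusion

The Berry–Esseen rate in (1) describes the distance of each composition from a Gaussian mechanism. Once the two Gaussian parameters separate, the regret between the compositions is far smaller than that distance. We have identified the optimal order of its exponent for pure DP steps, and the exact exponent for fixed mechanisms.

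Some limitations remain. The constants in Theorem 1 are not computed, so (1) may be numerically better for small $N$. When only third moments are controlled, Corollary 2 does not improve on (1). Our optimality claims concern exponents and not prefactors. For tied mechanisms, Theorem 2 gives only an upper bound on the regret.

## Impact Statement

This work is theoretical. Its bounds concern the additive regret (2), and they do not replace the accounting of $(\varepsilon,\delta)$-guarantees at very small $\delta$.

# Appendix

## A Preliminary Results

We write $\varphi$ for the standard normal density and $\overline\Phi$ for its upper tail. We use the Berry–Esseen theorem in the following form (Petrov, 1975, Chapter V). If independent summands lie in $[-b,b]$ and have total variance $v$, then their standardised sum is within $Cb/\sqrt v$ of $\mathcal N(0,1)$ in Kolmogorov distance.

### A.1 The Difference of Two Profiles

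For two mechanisms, put $D(x)=e^{-x}(\widetilde\delta(x)-\delta(x))$, so that $\Delta=\sup_xD(x)/(1+e^{-x})$. Since $e^{-x}\delta(x)=\mathbb E_Q(e^{-x}-e^{-L})_+$,
$$D(x)=\int_x^\infty e^{-u}\big(\widetilde Q(\widetilde L>u)-Q(L>u)\big)\,du.\tag{6}$$

**Lemma A.1.** *Suppose that $H(z)=\mathbb E_Pe^{zL}$ and $\widetilde H(z)$ are finite for real $z$. Then*
$$|D(x)|\le\big(H(s)+\widetilde H(s)\big)e^{-sx}\quad(s\ge0),\qquad\int_{\mathbb R}e^{zx}D(x)\,dx=\frac{\widetilde H(z)-H(z)}{z(z-1)}\quad(\operatorname{Re}z>0),$$
*where the singularity at $z=1$ is removable.*

*Proof.* For $s\ge1$, we have $e^{-x}\delta(x)=\mathbb E_P(e^{L-x}-1)_+\le H(s)e^{-sx}$. For $0\le s\le1$, we have $e^{-x}(1-\delta(x))=\mathbb E_P\min\{e^{L-x},1\}\le H(s)e^{-sx}$. These give the first claim, which shows that the integral is analytic on $\operatorname{Re}z>0$.

For $\operatorname{Re}z>1$, the identity follows from Fubini's theorem and $\int e^{zx}(e^{L-x}-1)_+\,dx=e^{zL}/(z(z-1))$. Analytic continuation gives the rest. ∎

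### A.2 Estimates for One Composition

In this subsection, $\mathcal A:(P,Q)$ is a composition of $b$-DP steps, with total loss $S$, profile $\delta$ and parameter $\mu$. We put $K=\sum_i\Lambda_i$ and $\beta=b/\mu$. We take $d=1$, or $d=2$ if all steps are symmetric. The constant $c_0$ is absolute and sufficiently small.

**Lemma A.2.**

1. *If $b\le1$, then $\mathrm{KL}(P\|Q)\asymp-K(1/2)\asymp\mu^2$.*
2. *If $b\le c_0$, then for complex $|z|\le c/b$, with $\epsilon=b^d(1+|z|)^d$,*
$$K''(z)=\mu^2(1+O(\epsilon)),\qquad K(z)=\tfrac12\mu^2z(z-1)(1+O(\epsilon)).\tag{7}$$
*The reversed composition satisfies (7) with the same $\mu$. Each step satisfies $4\eta^2=(1+O(b^d))\,\mathrm{Var}_PL$.*

*Proof.* Consider one step, and let $v=\mathrm{Var}_PL\le b^2$. Since $\Lambda(0)=\Lambda(1)=0$, the ratio $\Lambda(z)/(z(z-1))$ is a second divided difference. It therefore equals half of an average of $\Lambda''$ over the convex hull of $0,1,z$. Its value at $z=0$ is $-\Lambda'(0)$, the Kullback–Leibler divergence of the step.

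For $s\in[0,1]$, the tilted law $e^{sL-\Lambda(s)}dP$ has density between $e^{-2}$ and $e^2$ with respect to $P$. Its variance $\Lambda''(s)$ is thus comparable to $v$. Hence $-\Lambda'(0)$, $-\Lambda(1/2)$ and $\eta^2$ are all comparable to $v$. Summing over the steps proves part 1.

For $|z|\le1/(2b)$, we have $|\mathbb E_Pe^{z(L-\mathbb E_PL)}-1|\le v|z|^2\le1/4$. So $\Lambda(z)-z\,\mathbb E_PL$ is analytic and $O(v/b^2)$ on this disc. Cauchy's estimates give $\Lambda'''=O(vb)$ and $\Lambda''''=O(vb^2)$ for $|z|\le1/(4b)$. Moreover $\Lambda''(0)=v$, and $\Lambda'''(1/2)=0$ for a symmetric step. In both cases, $\Lambda''(z)=v(1+O(\epsilon))$.

The divided-difference formula now gives $\Lambda(z)=\frac12vz(z-1)(1+O(\epsilon))$ and $4\eta^2=v(1+O(b^d))$. Summing proves (7). Reversal replaces $K(z)$ by $K(1-z)$, which preserves (7). ∎

The next two lemmas use only (7) and the independence and boundedness of the steps. They therefore also apply to the reversed composition, with the same $\mu$.

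Let $\delta_\mu$ be the profile of the Gaussian pair $(\mathcal N(0,1),\mathcal N(\mu,1))$. The log-moment generating function of its loss is $K_\mu(z)=\frac12\mu^2z(z-1)$.

**Lemma A.3.** *Let $b\le c_0$, $\mu\ge b$, $1/2\le s\le c/b$ and $y=\mu s$. Then, for all real $x$,*
$$e^{-x}|\delta(x)-\delta_\mu(x)|\le C\mu\beta^d(1+y)^d\exp\big(K_\mu(s)-sx+C\beta^dy^{d+2}\big).$$

*Proof.* Put $z=s+it$. By Lemma A.1 and Fourier inversion, the left-hand side is at most
$$\frac{e^{-sx}}{2\pi}\int_{\mathbb R}\frac{|H(z)-e^{K_\mu(z)}|}{|z(z-1)|}\,dt,\qquad H(z)=\mathbb E_Pe^{zS}.$$
Let $t_0=c/b$ with $c$ small, and let $T=\exp(K_\mu(s)+C\beta^dy^{d+2})$.

*Low frequencies.* Let $|t|\le t_0$. Since $|z-1|\le|z|$ and $|z|\ge1/2$, (7) gives
$$|K(z)-K_\mu(z)|\le C\mu^2|z(z-1)|\,(b|z|)^d\le C\beta^dy^{d+2}+\mu^2t^2/4 .$$
We also have $\operatorname{Re}K_\mu(z)=K_\mu(s)-\mu^2t^2/2$. By the inequality $|e^w-1|\le|w|e^{|w|}$, the integrand is at most
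$$CT\mu^2b^d(s+|t|)^de^{-\mu^2t^2/4}.$$
Its integral is at most $CT\mu\beta^d(1+y)^d$.

*High frequencies.* Let $\chi$ be the characteristic function of $S$ under the law tilted by $e^{sS}$. Then $|H(z)|=e^{K(s)}|\chi(t)|\le T|\chi(t)|$.

Let $X_i$ be the difference of two independent copies of the $i$-th loss under the tilted law, and put
$$\psi(t)=\sum_i\mathbb E(1-\cos tX_i)=\tfrac12\sum_i\mathbb E|e^{itX_i}-1|^2 .$$
Then $|\chi|^2\le e^{-\psi}$, and $\sqrt\psi$ is even and subadditive. Since $|X_i|\le2b$ and $K''(s)\ge\mu^2/2$, we have $\psi(t)\ge c\mu^2t^2$ for $|t|\le t_0$.

Take any closed interval of length $t_0$, and let $t_*$ minimise $\psi$ on it. On this interval,
$$c\mu|t-t_*|\le\sqrt{\psi(t-t_*)}\le2\sqrt{\psi(t)}.$$
So the integral of $|\chi|$ over the interval is at most $C/\mu$. Summing over consecutive intervals gives
$$\int_{|t|>t_0}\frac{|\chi(t)|}{t^2}\,dt\le\frac{Cb^2}{\mu}=C\mu\beta^2\le C\mu\beta^d .$$
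The same bound holds with $e^{-\mu^2t^2/2}$ in place of $|\chi(t)|$. As $|z(z-1)|\ge t^2$, this completes the proof. ∎

**Lemma A.4.** *Let $b\le c_0$, $x\ge0$ and $y=x/\mu+\mu/2$. If $\beta(1+y)\le c$, then*
$$\overline\Phi^{-1}\big(Q(S>x)\big)=\frac x\mu-\frac\mu2+O\big(\beta+\beta^dy^{d+1}\big).$$

*Proof.* Put $\epsilon=(\beta y)^d$, and note that $\mu\le2y$. By (7), $K''(s)=\mu^2(1+O(\epsilon))$ for $|s|\le6y/\mu$. Also by (7),
$$\zeta:=\frac{x-K'(1)}\mu=\frac x\mu-\frac\mu2+O(\epsilon y),\qquad|\zeta|\le2y.$$
Hence there is a $t$ with $K'(1+t)=x$ and $\mu t=\zeta(1+O(\epsilon))$. Define
$$J=tx-K(1+t)=\int_0^tuK''(1+u)\,du,\qquad w=\operatorname{sign}(t)\sqrt{2J},\qquad\lambda=|t|\sqrt{K''(1+t)}.$$
Then $w=\zeta(1+O(\epsilon))$ and $\lambda=|w|(1+O(\epsilon))$.

Suppose $t\ge0$. Tilting $Q$ by $e^{tS}$ gives
$$Q(S>x)=e^{-J}\,\mathbb E[e^{-\lambda W};W>0],$$
where $W$ is the standardised sum under the tilted law. The function $e^{-\lambda u}\mathbf 1\{u>0\}$ has total variation at most $2$. By the Berry–Esseen theorem, the expectation is $\Psi(\lambda)+O(\beta)$, where $\Psi(\lambda)=e^{\lambda^2/2}\overline\Phi(\lambda)$.

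The standard Mills ratio bounds give $\Psi(\lambda)\asymp1/(1+\lambda)$ and $(\log\Psi)'(\lambda)=O(1/(1+\lambda))$. Therefore
$$Q(S>x)=\overline\Phi(w)\Big(1+O\Big(\beta(1+w)+\frac{\epsilon w}{1+w}\Big)\Big).$$
The relative error is small by hypothesis. Since $-(\log\overline\Phi)'(u)\asymp1+|u|$ for $u\ge-1$, inverting gives
$$\overline\Phi^{-1}(Q(S>x))=w+O(\beta+\epsilon w).$$
This is the claim. If $t<0$, apply the same argument to $Q(S\le x)=e^{-J}\,\mathbb E[e^{\lambda W};W\le0]$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Put $\beta=b/\mu$ and $\kappa=\theta^{1/d}/\beta$. Both (4) and (5) take the form
$$\Delta(\mathcal A\|\widetilde{\mathcal A})\le C\mu\beta^de^{-c(\mu^2+\kappa^2)}.\tag{8}$$

*Reductions.* By Lemma A.2, $\Delta\le\max R_{\min}\le e^{K(1/2)}\le e^{-c\mu^2}$. This gives (8) if $b>c_0$.

By (3) and Pinsker's inequality, $\Delta\le\mathsf{TV}(\widetilde P,\widetilde Q)\le C\widetilde\mu\le C\mu$. This gives (8) if $\mu\le2b$.

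So assume $b\le c_0$ and $\mu>2b$. Replacing $\theta$ by $\min\{\theta,1/2\}$ only changes the constants, so assume $\theta\le1/2$.

Appending steps to $\widetilde{\mathcal A}$ can only increase $\Delta$. Randomised response with parameter $\varepsilon\le b$ is symmetric and has $\eta=\sinh(\varepsilon/2)$. By appending such steps, we may assume that $\widetilde\mu^2=(1-\theta)\mu^2$. In particular, $\widetilde\mu\ge\mu/\sqrt2\ge b$ and $\mu-\widetilde\mu\ge\theta\mu/2$.

By (3), it suffices to bound $D(x)$ for $x\ge0$. The argument below applies equally to the reversed compositions.

*The basic inequality.* Differentiating $\delta_\nu(x)=\overline\Phi(x/\nu-\nu/2)-e^x\overline\Phi(x/\nu+\nu/2)$ in $\nu$ gives
$$G(x):=e^{-x}\big(\delta_\mu(x)-\delta_{\widetilde\mu}(x)\big)=\int_{\widetilde\mu}^\mu\varphi\Big(\frac x\nu+\frac\nu2\Big)\,d\nu\ge0 .$$
Write $y_x=x/\mu+\mu/2$. Let $y\ge\mu/2$ satisfy $\beta y\le c$, and put $s=y/\mu$. Then
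$$K_\mu(s)-sx=\tfrac12y^2-yy_x,\qquad K_{\widetilde\mu}(s)\le K_\mu(s)+\tfrac12\theta y^2 .$$
Applying Lemma A.3 to both compositions, with the same $s$, yields
$$D(x)\le-G(x)+C\mu\beta^d(1+y)^d\exp\Big(\tfrac12y^2-yy_x+\tfrac12\theta y^2+C(\beta y)^dy^2\Big).\tag{9}$$

Take $y=\mu/2\le y_x$. As $\beta y=b/2$ is small, the exponent in (9) is at most $-\mu^2/32$. Thus $D(x)\le C\mu\beta^de^{-c\mu^2}$ for all $x\ge0$. This proves (8) when $\kappa\le C_1(1+\mu)$, for any fixed $C_1$.

Now assume $\kappa>C_1(1+\mu)$. Put $y_1=c_1\kappa$, so that
$$(\beta y_1)^d=c_1^d\,\theta .$$
We choose $c_1$ small, and then $C_1$ large enough that $y_1\ge1+\mu$. Define $x_1>0$ by $y_{x_1}=y_1$. There are three ranges of $x$.

*Large losses: $y_x\ge y_1$.* Use (9) with $y=y_1$. For small $c_1$, the exponent is at most $-y_1^2/8$. Hence
$$D(x)\le C\mu\beta^d(1+y_1)^de^{-y_1^2/8}\le C\mu\beta^de^{-c(\mu^2+\kappa^2)}.\tag{10}$$

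*Small losses: $y_x\le\min\{y_1,\theta^{-1/2}\}$.* Use (9) with $y=y_x$. Here $\theta y^2\le1$ and $(\beta y)^d\le c_1^d\theta$, so the exponent is at most $-y^2/2+1$. Also $\beta^d(1+y)^d\le(2c_1)^d\theta$. The second term of (9) is therefore at most $Cc_1^d\,\theta\mu e^{-y^2/2}$.

For $\nu\in[\widetilde\mu,\mu]$, we have $(x/\nu+\nu/2)^2\le y^2/(1-\theta)\le y^2+2$. Thus $G(x)\ge c\,\theta\mu e^{-y^2/2}$. For small $c_1$, it follows that $D(x)\le0$.

*Intermediate losses: $\theta^{-1/2}\le y_x\le y_1$.* Write $y=y_x$. Lemma A.4 applies to both compositions, because $y\ge1$, $\beta y\le c_1$ and $x/\widetilde\mu+\widetilde\mu/2\le\sqrt2\,y$. The main terms differ by
$$\Big(\frac x{\widetilde\mu}-\frac{\widetilde\mu}2\Big)-\Big(\frac x\mu-\frac\mu2\Big)=(\mu-\widetilde\mu)\Big(\frac x{\mu\widetilde\mu}+\frac12\Big)\ge\frac{\theta y}2 .$$
The error terms total at most $C\beta+Cc_1^d\theta y$. Furthermore,
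$$\theta y\ge\sqrt\theta\ge\theta^{1/d}=\beta\kappa\ge C_1\beta .$$
For small $c_1$ and large $C_1$, the errors are therefore below $\theta y/2$. So $\widetilde Q(\widetilde S>x)\le Q(S>x)$ throughout this range. By (6), $D(x)\le D(x_1)$, and $D(x_1)$ is bounded by (10).

The three ranges cover $x\ge0$, which proves (8). ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 1.* The truncated loss is $L-\log(Q(B)/P(B))$, and $|\log(Q(B)/P(B))|\le b/2$. So each truncated step is $b$-DP. Truncation preserves symmetry, because the event $B$ is invariant under $L\mapsto-L$.

Conditioning moves $P$ and $Q$ by $P(B^c)$ and $Q(B^c)$ in total variation, and total variation is subadditive over products. A Bayes error changes by at most the larger of the total variation changes in its two distributions. So truncating all steps changes (2) by at most $\tau$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* (1) Let $b\to0$ with $b\ge(\log N)^{-2}$. For both mechanisms, Markov's inequality gives
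$$Q(B^c)+\mathbb E_P[1+|L|+L^2;B^c]=O(N^{-q/2}b^{-q})=o(1/N).$$
Truncation thus changes the variance of each loss by $o(1/N)$. By Lemma A.2, the truncated parameters satisfy $\mu^2\to V$ and $\widetilde\mu^2\to\widetilde V$. Corollary 1 then applies with a fixed $\theta>0$, and gives
$$\Delta_N\le\tau+Ce^{-c'/b^2},\qquad\tau=O(N^{1-q/2}b^{-q}),\tag{11}$$
where $c'>0$ depends on $V$ and $\widetilde V$. Take $b$ to be a small multiple of $(\log N)^{-1/2}$.

(2) Here $L=\log(1+pW)$, where $W=e^{Z/\sigma-1/(2\sigma^2)}-1$ and $Z$ is the output. We have $p=O(N^{-1/2})$, and $|L|\le2p|W|$ once $p\le1/2$. The variable $W$ has all moments under $P$ and under $\mathcal N(1/\sigma,1)$. Dominated convergence gives $\mathrm{Var}_PL\sim p^2(e^{1/\sigma^2}-1)$. So the hypotheses of part 1 hold.

Take $b=(\log N)^{-2}$. For large $N$, the event $|L|>b/2$ forces $pe^{Z/\sigma}>b/2$, and hence $Z>(\frac12-o(1))\,\sigma\log N$. Under both $P$ and $Q$, this has probability at most $\exp(-(\sigma^2/8-o(1))\log^2N)$. The same holds for $\widetilde{\mathcal M}$, with $\widetilde\sigma$. Insert these estimates for $\tau$ in (11), whose other term is $O(e^{-c'\log^4N})$. ∎

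### B.3 Proof of Theorem 2

We write $S_N$ and $\delta_N$ for the loss and the profile of $\mathcal M^{\otimes N}$.

*Standard facts.* The following are consequences of Cramér's theorem and the properties of its rate function (Dembo and Zeitouni, 1998, Section 2.2).

Under $Q$, the rate function of $S_N/N$ is $I(u)-u=|h(u)|$. For $\Lambda'(0)<u<\bar u$, the probability $Q(S_N\le Nu)$ equals $e^{-N(|h(u)|+o(1))}$. For $\bar u<u<m$, the same holds for $Q(S_N\ge Nu+1)$.

The function $h$ is non-decreasing and left-continuous. On $(\Lambda'(0),m)$ it is continuously differentiable, with $h'(u)=|s-1|$, where $\Lambda'(s)=u$. If $m<\infty$, then $h(m)=-\log Q(L=m)$, $h'(u)\to\infty$ as $u\uparrow m$, and $h=\infty$ beyond $m$.

Since $1-\delta_N(x)=\mathbb E_Q\min\{1,e^{x-S_N}\}$, Chernoff's bound gives
$$\delta_N(Nu)\le Q(S_N>Nu)\le e^{-Nh(u)_+},\qquad1-\delta_N(Nu)\le e^{-Nh(u)_-}.\tag{12}$$
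In the other direction, $\delta_N(x)\ge(1-1/e)\,Q(S_N\ge x+1)$ and $1-\delta_N(x)\ge Q(S_N\le x)$. Consequently, the non-decreasing functions
$$g_N(u)=\frac1N\log\frac{1-\delta_N(Nu)}{\delta_N(Nu)}$$
converge to $h$ on $(\Lambda'(0),m)$. At $u=\bar u$, this follows by monotonicity. The convergence is locally uniform because $h$ is continuous there. On $[m,\infty)$, we have $g_N=\infty$.

For $u\ge0$, we have $\gamma(u)\ge u+h(u)_-\ge I(0)>0$. Hence $E>0$.

*Upper bound on $\Delta$.* By (3), it suffices to treat $\Delta_+$. Suppose that, along a subsequence, $u_N\ge0$ satisfies $\widetilde\delta_N(Nu_N)>\delta_N(Nu_N)$. Since $\widetilde\delta-\delta\le\widetilde\delta(1-\delta)$, (12) bounds the quotient in (2) at $Nu_N$ by $e^{-N\gamma(u_N)}$.

Pass to a further subsequence with $u_N\to u\in[0,\infty]$. The function $\gamma$ is lower semicontinuous, and $\gamma(u)\ge u$. So it suffices to show $\gamma(u)\ge E_+$ when $u$ and $\gamma(u)$ are finite. In that case $u\le\widetilde m$.

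- If $u<m$, then $h(u)=\lim g_N(u_N)\ge\liminf\widetilde g_N(u_N)\ge\widetilde h(u)$. The last step uses monotonicity and left-continuity.
- If $u>m$, then $h(u)=\infty\ge\widetilde h(u)$.
- If $u=m<\widetilde m$, then $h\ge\widetilde h$ immediately to the right of $u$, and $\gamma$ is continuous at $u$.
- If $u=m=\widetilde m$, then $u_N<m$. Put $a_N=1-e^{-N(m-u_N)}>0$. For large $N$,
$$a_Ne^{-Nh(m)}\le\delta_N(Nu_N)<\widetilde\delta_N(Nu_N)\le a_Ne^{-N\widetilde h(u_N)}.$$
Hence $h(m)\ge\widetilde h(m)$.

In every case, $\gamma(u)\ge E_+$.

*Lower bound at strict points.* Call $u$ *strict* if $\max\{\Lambda'(0),\widetilde\Lambda'(0)\}<u<\widetilde m$ and $h(u)>\widetilde h(u)$. At $x=Nu$, we have the identity
$$\widetilde\delta_N-\delta_N=\widetilde\delta_N\,(1-\delta_N)\,\big(1-e^{N(\widetilde g_N(u)-g_N(u))}\big).$$
At a strict point, the last factor tends to $1$. Therefore
$$\Delta\ge\exp\Big(-N\big(u_++\widetilde h(u)_++h(u)_-+o(1)\big)\Big).\tag{13}$$

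Now let $u\ge0$ satisfy $h(u)\ge\widetilde h(u)$ and $\gamma(u)<\infty$, so that $u\le\widetilde m$. We must show that $\Delta\ge e^{-N(\gamma(u)+o(1))}$. By (13) and continuity, this holds whenever $u$ is a limit of strict points.

If $h(u)>\widetilde h(u)$, the points just to the left of $u$ are strict. Otherwise $h(u)=\widetilde h(u)<\infty$, so $u\le\min\{m,\widetilde m\}$, and there are four cases.

- The case $u=m=\widetilde m$ is a tie, and is excluded.
- If $u=m<\widetilde m$, the points just to the right are strict.
- If $u=\widetilde m<m$, the points just to the left are strict, because $\widetilde h'\to\infty$ while $h'$ stays bounded.
- If $u<\min\{m,\widetilde m\}$ and $h'(u)\ne\widetilde h'(u)$, the points on one side are strict.

*Lower bound at tangencies.* It remains to treat $u<\min\{m,\widetilde m\}$ with $h(u)=\widetilde h(u)$ and $h'(u)=\widetilde h'(u)$. Let $\Lambda'(s)=u=\widetilde\Lambda'(\widetilde s)$. The numbers $s-1$ and $\widetilde s-1$ have the same modulus, and both have the sign of $h(u)$. Hence $s=\widetilde s>0$.

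Since $I(u)=\widetilde I(u)$, we also have $\Lambda(s)=\widetilde\Lambda(s)$. Thus the analytic function $\widetilde\Lambda-\Lambda$ has a zero of some finite order $j\ge2$ at $s$. Moreover, $\gamma(u)=I(u)=su-\Lambda(s)$.

Let $D_N=e^{-x}(\widetilde\delta_N-\delta_N)$, and put $F_N(x)=e^{sx-N\Lambda(s)}D_N(x)$. By Lemma A.1, for small $t$ and $z=s+it$,
$$\int e^{itx}F_N(x)\,dx=e^{N(\Lambda(z)-\Lambda(s))}\,\frac{e^{N(\widetilde\Lambda(z)-\Lambda(z))}-1}{z(z-1)}.$$
At $t=0$, this vanishes. That remains true when $s=1$, because $j\ge2$. At $t=1/N$, its modulus is at least $c'N^{1-j}$ for large $N$. Here and below, $c'$ and $C'$ depend on the mechanisms and on $u$. So $F_N$ has integral zero and $L^1$-norm at least $c'N^{1-j}$. It follows that
$$\int(F_N)_+\ge c'N^{1-j}/2 .$$

Apply the pointwise bound of Lemma A.1 at $s\pm\lambda$. For small $\lambda>0$, it gives
$$|F_N(x)|\le2\exp\big(C'N\lambda^2-\lambda|x-Nu|\big).$$
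Fix $\epsilon\in(0,1)$ and take $\lambda<\epsilon/C'$. The integral of $|F_N|$ over $|x-Nu|>\epsilon N$ is then exponentially small. Therefore some $x$ with $|x-Nu|\le\epsilon N$ satisfies $F_N(x)\ge c'N^{-j}/8$. At this point,
$$\Delta\ge\frac{D_N(x)}{1+e^{-x}}\ge\exp\big(-N(\gamma(u)+(s+1)\epsilon+o(1))\big).$$
Let $\epsilon\to0$. Taking the infimum over $u$, and repeating the argument for the reversed mechanisms, completes the proof. ∎

### B.4 Proof of Proposition 1

Let $\xi$ be a centred random variable with $|\xi|\le2$ and law $\nu$. Put $a=b/3$, and define a mechanism by
$$dP\propto e^{-a\xi/2}\,d\nu,\qquad dQ\propto e^{a\xi/2}\,d\nu.$$
Its loss is $a\xi+O(a^2)$, so it is $b$-DP for small $b$. It is symmetric if $\nu$ is symmetric.

As $a\to0$, we have $4\eta^2\sim a^2\,\mathrm{Var}\,\xi$ and $\bar u=O(a^2)$. Also, $\Lambda(s/a)\to\log\mathbb Ee^{s\xi}$ locally uniformly. Hence $h(aw)\to I_\xi(w)$ for $0<w<\max\xi$, where $I_\xi$ is the Cramér rate function of $\xi$.

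For $\mathcal M$, take $\xi$ uniform on $\{-1,1\}$. Then $I_\xi(w)=w^2/2+w^4/12+O(w^6)$.

For $\widetilde{\mathcal M}$, take $\widetilde\xi=\sqrt{1-2\theta}\,\zeta$, with $\zeta$ of mean $0$ and variance $1$ as follows.

- For $d=1$, let $\zeta$ equal $2$ with probability $1/5$, and $-1/2$ otherwise. Its third cumulant is $3/2$, so $I_\zeta(w)=w^2/2-w^3/4+O(w^4)$.
- For $d=2$, let $\zeta$ equal $\pm2$ with probability $1/8$ each, and $0$ otherwise. Its fourth cumulant is $1$, so $I_\zeta(w)=w^2/2-w^4/24+O(w^6)$.

For small $a$, we have $\widetilde\eta^2\le(1-\theta)\eta^2$. Put $w=8\theta^{1/d}$. Using $I_{\widetilde\xi}(w)=I_\zeta(w/\sqrt{1-2\theta})$, we find as $\theta\to0$ that
$$I_{\widetilde\xi}(w)-I_\xi(w)=\begin{cases}\theta w^2-w^3/4+O(\theta^4)=-64\theta^3+O(\theta^4)&\text{if }d=1,\\[2pt]\theta w^2-w^4/8+O(\theta^3)=-448\theta^2+O(\theta^3)&\text{if }d=2.\end{cases}$$

Fix $\theta$ small enough that this difference is negative and $I_{\widetilde\xi}(w)<w^2$. For all sufficiently small $a$, the point $u=aw$ is then strict, and $\gamma(u)<w^2$. By (13),
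$$\Delta\big(\mathcal M^{\otimes N}\|\widetilde{\mathcal M}^{\otimes N}\big)\ge\exp\big(-64\,\theta^{2/d}N\big)$$
for all large $N$. Since $\mu^2/b^2\ge N/10$ for small $a$, the proposition follows. ∎
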